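\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbf E}
\newcommand{\KK}{\widetilde K}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\opt}{OPT}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Beyond Mixtures:\\ The Channels That Preserve Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ashtiani, Ben-David and Mehrabian proved that finite mixtures of a learnable class of densities are learnable in total variation distance. Forming a mixture amounts to sending labelled data through a channel that erases the label. We ask which channels map \emph{every} learnable class to a learnable class, and we answer this for all Markov kernels between standard Borel spaces. A channel does so if and only if either its set of output distributions is totally bounded, or its input can be guessed exactly from its output with probability bounded away from zero over all priors. The same criterion holds in the agnostic setting.

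We also determine what a channel costs. For any channel acting on one attribute of the data, we find the worst-case growth of the agnostic approximation factor up to absolute constants. We do the same for the factor by which the sample complexity grows, except where that factor is already $O(\eps^{-2}\log(1/\eps))$. As applications, a deterministic map with essentially infinite range preserves learnability exactly when it erases a label with finitely many values, and additive noise on $\mathbb R^d$ preserves learnability exactly when its law has an atom.
\end{abstract}

\section{Introduction}

In density estimation, a learner receives an i.i.d.\ sample and must describe its source up to a small error in total variation distance. Statistical models are often built from simpler ones by hiding a variable, adding noise or rounding. It is therefore useful to know when a learner for the simpler model guarantees a learner for the new one.

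For mixtures, such a guarantee was given by Ashtiani, Ben-David and Mehrabian~\cite{ABM}. Their argument has two parts. If each point carried the label of its component, the components could be learned one at a time. The loss of the labels can then be repaired by trying all labellings, at the cost of a factor $O(\log k/\eps^2)$ in the sample size for $k$ components and accuracy $\eps$. The second part uses nothing about the components. It is a property of the map $(i,z)\mapsto z$, and it suggests the following question.
\begin{quote}
For which random transformations $K$ of a data point is the class $\{Kf:f\in\F\}$ learnable whenever $\F$ is learnable, and at what cost?
\end{quote}
We call such a transformation a \emph{channel}. The learner sees samples from the output distribution $Kf$ and has to estimate $Kf$. It is not asked to recover $f$.

A channel brings distributions closer together, which helps the learner, and makes samples less informative, which hurts. The balance is delicate. On the real line, we will see that adding Poisson noise preserves learnability and adding Gaussian noise does not. Adding Gaussian noise to each point with probability $0.999$ preserves it again.

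We show that the mechanism behind the mixture theorem is the only nontrivial one. Unless all possible outputs together form a learnable class, a channel preserves learnability exactly when its output can be post-processed into a mixture that has the input distribution as a component of fixed weight. Our results concern sample complexity, and we make no claims about running time.

\subsection{Our Results}

Let $\gamma_L(K)$ be the probability that the best list of $L$ guesses, made after seeing the output of $K$, contains the input, under the least favourable prior. Our answers are read off this sequence.

Theorem~\ref{thm:main}, the main result, states that $K$ preserves learnability if and only if its outputs form a totally bounded set or $\gamma_1(K)>0$. In every other case, there is a class that is properly and agnostically learnable from a constant number of samples and whose image is not learnable at all.

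Theorem~\ref{thm:upper} gives the corresponding algorithm. It multiplies the sample complexity by $O(\kappa_K(\eps))$, where
\begin{equation}\label{eq:kappa}
\kappa_K(\eps)=\min\bigl\{n\in\mathbb N:\ \gamma_L(K)\ge 1/n\text{ and }\log(2nL)\le\eps^2n\text{ for some }L\bigr\}.
\end{equation}
With a possibly different choice of $L$, it turns a $C$-agnostic learner into an $O(C/\gamma_\infty(K))$-agnostic one, where $\gamma_\infty=\sup_L\gamma_L$.

Theorems~\ref{thm:samples} and~\ref{thm:factor} give matching lower bounds for each individual channel, when it acts on one attribute of the data and leaves another intact, as label erasure does. The bound on the sample size applies whenever $\kappa_K(\eps)$ exceeds a constant multiple of its smallest possible value, which is of order $\eps^{-2}\log(1/\eps)$. Corollaries~\ref{cor:maps}--\ref{cor:circle} work out the criterion for deterministic maps and additive noise.

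\subsection{Related Work}

Earlier closure results treat one operation at a time. Besides the mixture theorem of~\cite{ABM}, Ashtiani et al.~\cite{compression} proved that sample compression schemes for distributions are closed under mixtures and products. Ben-David, Bie, Kamath and Lechner~\cite{BBKL} showed that learnability survives additive contamination, by running the learner on subsets of the sample, and that it does not survive subtractive contamination. Boushehrian and Najafi~\cite{BN} study the recovery of a member of a compressible class from perturbed samples, under further assumptions. We know of no earlier classification of the operations that preserve learnability.

Our algorithm combines the enumeration of labels in~\cite{ABM} with the enumeration of subsets in~\cite{BBKL}. Like both, it ends with the selection method of Yatracos~\cite{Yatracos,DL}.

Our counterexamples attach an identifying key to each member of a hard class. This device is due to~\cite{BBKL}, who build on~\cite{LB}. There the key is an atom that an adversary deletes. Here the channel is prescribed, so both the hard class and keys that the channel conceals must be found inside it. We obtain the keys by random binning, as in wiretap coding~\cite{Wyner} and privacy amplification. Lemma~\ref{lem:keys} is a form of the leftover hash lemma~\cite{ILL,BBCM} with smoothing~\cite{RW}.

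Lechner and Ben-David~\cite{LB} showed that no dimension, in a precise sense, characterizes the learnable classes of distributions. The channels that preserve this family of classes nevertheless have a simple description.

\section{The Formal Framework}

Let $\X$ and $\Y$ be standard Borel spaces. Fix a nonzero $\sigma$-finite measure $\mu$ on $\X$, such as Lebesgue or counting measure. A \emph{density} is a probability distribution on $\X$ that is absolutely continuous with respect to $\mu$. Only the null sets of $\mu$ matter, so in proofs we may assume $\mu(\X)=1$. We write $\tv(f,g)=\sup_B|f(B)-g(B)|=\frac12\|f-g\|_1$ and $\opt(\G,g)=\inf_{f\in\G}\tv(f,g)$. Logarithms are natural unless a base is shown.

\begin{definition}[Learners]
A \emph{PAC-learner} for a class $\G$, with sample complexity $m_\G(\eps,\delta)$, takes that many i.i.d.\ samples from any $g\in\G$ and returns $\hat g$ such that $\tv(\hat g,g)\le\eps$ with probability at least $1-\delta$. For $C\ge1$, it is \emph{$C$-agnostic} if for every distribution $g$ it achieves $\tv(\hat g,g)\le C\opt(\G,g)+\eps$ with that probability. It is \emph{proper} if $\hat g\in\G$ always.
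\end{definition}

Learners may be randomized. Let $R_n(\G)$ be the infimum, over estimators $\hat g$ using $n$ samples, of $\sup_{g\in\G}\E\tv(\hat g,g)$. A class is \emph{learnable} if it has a PAC-learner, or equivalently if $R_n(\G)\to0$.

A \emph{channel} is a Markov kernel $K$ from $\X$ to $\Y$. On input $x$ it draws an output from $K_x$. We put $Kf=\int K_x\,f(dx)$ and $K\F=\{Kf:f\in\F\}$, and recall that $\tv(Kf,Kf')\le\tv(f,f')$.

\begin{definition}[Compact and guessable channels]
A channel $K$ is \emph{compact} if $\{Kf:f\text{ a density}\}$ is totally bounded in total variation. For an integer $L\ge1$, let
\[
\gamma_L(K)=\inf_\pi\ \sup_\Lambda\ \Pr_{X\sim\pi,\ Y\sim K_X}[X\in\Lambda(Y)],
\]
where $\pi$ ranges over densities and $\Lambda$ over Borel maps $\Y\to\X^L$. The channel is \emph{guessable} if $\gamma_1(K)>0$.
\end{definition}

The supremum is attained by listing the $L$ heaviest atoms of the conditional law of $X$ given $Y$, since atoms can be enumerated measurably~\cite[Chapter~1]{Kallenberg}. Clearly $\gamma_1\le\gamma_L\le L\gamma_1$.

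\section{Learning Through a Channel}

\begin{theorem}\label{thm:main}
For any channel $K$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K\F$ is learnable for every learnable class of densities $\F$.
\item[(b)] Whenever a class of densities $\F$ has a $C$-agnostic learner for some $C$, the class $K\F$ has a $C'$-agnostic learner for some $C'$.
\item[(c)] $K$ is compact or guessable.
\end{enumerate}
If (c) fails, there is a countable class of densities $\F$ that has a proper $3$-agnostic learner with sample complexity $O(\log(2/\delta))$, while $K\F$ is not learnable.
\end{theorem}

The guessable case has the following quantitative form.

\begin{theorem}\label{thm:upper}
Suppose that $\gamma_L(K)\ge p>0$ and that a class of densities $\F$ has a PAC-learner with sample complexity $m_\F$. Put $m=m_\F(\eps/4,\delta/3)+\lceil\log(3/\delta)\rceil$. Then $K\F$ has a PAC-learner with sample complexity
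\[
O\left(\frac mp+\frac{m\log(2L/p)}{\eps^2}\right).
\]
If the given learner is $C$-agnostic, the new one is $6(C+2)/p$-agnostic. If the given learner is proper, so is the new one.
\end{theorem}

We make four comments before the proofs.
\begin{enumerate}
\item Taking $p=1/n$, with $n$ and $L$ as in~\eqref{eq:kappa}, gives the bound $O(m\,\kappa_K(\eps))$.

\item Erasing a label in $[k]=\{1,\dots,k\}$ has $\gamma_k=1$. For $k\ge2$ we recover the overhead $O(\log k/\eps^2)$ of~\cite{ABM} relative to the labelled problem. For this particular channel their agnostic factor $3C$ is better than ours by a constant.

\item A channel is guessable if and only if there are a channel $R$ from $\Y$ to $\X$ and a constant $c>0$ with $RKf\ge cf$ for all densities $f$. That is, $RKf$ is a mixture in which $f$ has weight $c$. One direction is Lemma~\ref{lem:decoder} below with $L=1$. For the other, apply the inequality to a prior conditioned on each cell of a finite partition. The guess made by $R$ falls in the cell of the input with probability at least $c$, and refining the partition gives $\gamma_1\ge c$.

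\item A noncompact channel has no intermediate behaviour. Either it makes some class of constant sample complexity unlearnable, or every class has an image that is learnable from $O_K(m/\eps^2)$ samples.
\end{enumerate}

\subsection{Sufficiency}

We use the following consequence of~\cite[Theorem~6.3]{DL} and Hoeffding's inequality.

\begin{theorem}[Selection from a finite class]\label{thm:select}
Given distributions $g_1,\dots,g_M$ and $O(\log(2M/\delta)/\eps^2)$ samples from an arbitrary distribution $g$, one can find an index $j$ such that, with probability at least $1-\delta$,
\[
\tv(g_j,g)\le3\min_i\tv(g_i,g)+\eps .
\]
\end{theorem}

If $K$ is compact, applying this to a finite net of $K\F$ gives a proper $3$-agnostic learner. Hence (c) implies (a) and (b) once Theorem~\ref{thm:upper} is proved.

The list in the definition of $\gamma_L$ depends on the prior, which our learner does not know. The next lemma, proved in the appendix, removes this dependence.

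\begin{lemma}\label{lem:decoder}
If $\gamma_L(K)\ge p$, there is a randomized map $\Lambda:\Y\to\X^L$ such that
\[
c(x):=\Pr_{Y\sim K_x}[x\in\Lambda(Y)]\ge p/2\qquad\text{for $\mu$-almost every }x.
\]
\end{lemma}

\begin{figure}[h]
\centering
\fbox{\parbox{0.92\textwidth}{
Input: samples $Y_1,\dots,Y_s$ from the target, where $s=\lceil32m/p\rceil$.

1. Compute $\Lambda(Y_1),\dots,\Lambda(Y_s)$, using independent randomness.

2. For all $i_1<\dots<i_m$ and all $x_1\in\Lambda(Y_{i_1}),\dots,x_m\in\Lambda(Y_{i_m})$, run the $\F$-learner on $(x_1,\dots,x_m)$ with parameters $(\eps/4,\delta/3)$. If it returns $\hat f$, make $K\hat f$ a candidate.

3. Choose a candidate by Theorem~\ref{thm:select}, using fresh samples and parameters $(\eps/4,\delta/3)$.}}
\caption{A learner for $K\F$.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is in Figure~\ref{fig:alg}. It forms at most $\binom smL^m\le(33eL/p)^m$ candidates, which gives the stated sample size.

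Let $g$ be the target. Fix $f\in\F$, and put $\rho=\tv(Kf,g)$ and $q=p/2$. We show that the error is at most $3(C+2)\rho/q+\eps$ with probability at least $1-\delta$. This is trivial if $\rho>q/2$, so assume $\rho\le q/2$.

Generate each round as follows. Draw $X\sim f$ and $Y'\sim K_X$, and couple the observed point $Y\sim g$ with $Y'$ so that $\Pr[Y\ne Y']=\rho$. Use the same independent randomness for $\Lambda(Y)$ and $\Lambda(Y')$. Call the round \emph{marked} if $X\in\Lambda(Y')$ and a fresh coin of bias $q/c(X)$ lands heads. Then
\[
\Pr[\text{marked},\ X\in B]=q\,f(B)\qquad\text{for every Borel set }B.
\]
Call the round \emph{good} if it is marked and $Y=Y'$. The measure $\nu(B)=\Pr[\text{good},\ X\in B]$ satisfies $\nu\le qf$ and $\nu(\X)\ge q-\rho\ge p/4$. Let $G=\nu/\nu(\X)$. Both $G$ and $f$ dominate $\nu/q$, so $\tv(G,f)\le\rho/q$.

In an infinite sequence of rounds, the inputs of the good rounds are i.i.d.\ with law $G$. The number of good rounds among the first $s$ is binomial with mean at least $8m$. By the Chernoff bound, it is below $m$ with probability at most $e^{-m}\le\delta/3$. Otherwise Step~2 tries the first $m$ good inputs. Except with probability $\delta/3$, the resulting $\hat f$ satisfies $\tv(\hat f,G)\le C\rho/q+\eps/4$, and then
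\[
\tv(K\hat f,g)\le\tv(\hat f,G)+\tv(G,f)+\rho\le(C+2)\rho/q+\eps/4 .
\]
Step~3 now gives the claimed error, except with a further probability $\delta/3$. Letting $\rho$ decrease to $\opt(K\F,g)$ proves the agnostic statement.

In the realizable case take $f$ with $Kf=g$. Then $\rho=0$ and $G=f$, so only the realizable guarantee of the $\F$-learner is used. Finally, if that learner is proper, every candidate lies in $K\F$.
\end{proof}

\subsection{Necessity}

We need two lemmas. The first finds hard problems among the outputs of any noncompact channel. The second finds keys that can be read from a single input but are almost invisible in the output.

\begin{lemma}\label{lem:convex}
Let $\G$ be a convex set of distributions that is not totally bounded. There is $\eps_0>0$ such that, for every $n$, some finite $\G_n\subseteq\G$ has $R_n(\G_n)>\eps_0$.
\end{lemma}

\begin{lemma}\label{lem:keys}
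Suppose that $\gamma_L(K)<\eta$, and let $r$ be a positive integer with
\[
\tau:=4\eta+2\sqrt{2r/L}<1 .
\]
There are densities $u_1,\dots,u_r$, concentrated on disjoint Borel sets $B_1,\dots,B_r$, and a distribution $\nu$ on $\Y$, such that $\tv(Ku_j,\nu)\le\tau$ for all $j$.
\end{lemma}

We first use them to finish the proof of Theorem~\ref{thm:main}. Suppose that $K$ is neither compact nor guessable. It suffices to construct the class in the last sentence of the theorem, since it violates both (a) and (b).

\paragraph{The class.} Apply Lemma~\ref{lem:convex} to $\{Kf:f\text{ a density}\}$, and write $\G_n=\{KP_{n,j}:j\in[M_n]\}$ with densities $P_{n,j}$. Put $\tau_n=\eps_0/(40(n+1))$.

We choose keys for $n=1,2,\dots$ in turn. Since $\gamma_L(K)=0$ for all $L$, Lemma~\ref{lem:keys} supplies any number $r$ of keys on disjoint sets, with outputs within $\tau_n$ of a common distribution $\nu_n$. The sum of the keys kept at earlier stages is a finite measure. If $r$ is large enough, the $M_n$ lightest of the $r$ sets have total mass at most $2^{-n}/100$ under it. Keep these sets $B_{n,j}$ and their keys $u_{n,j}$. Define
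\[
f_{n,j}=0.9\,u_{n,j}+0.1\,P_{n,j},\qquad \F=\{f_{n,j}:n\ge1,\ j\in[M_n]\}.
\]

\paragraph{$\F$ is easy to learn.} For $f=f_{n,j}$, let $A_f$ be $B_{n,j}$ with all sets kept at later stages removed. The sets $A_f$ are disjoint, and $f(A_f)\ge0.9\cdot0.99>7/8$. The learner returns the $f$ whose set contains a strict majority of the sample, or a fixed member of $\F$ if there is none.

If $\opt(\F,g)\ge1/3$, every output meets the $3$-agnostic guarantee. Otherwise some $f$ has $\tv(f,g)<1/3$, and so $g(A_f)>13/24$. Only one $f$ can have this property, so it attains $\opt(\F,g)$. By Hoeffding's inequality, $O(\log(2/\delta))$ samples find it with probability at least $1-\delta$.

\paragraph{$K\F$ is not learnable.} Suppose that an $n$-sample estimator has expected error at most $\alpha$ on $K\F$. The distribution
\[
g_j=0.9\,\nu_n+0.1\,KP_{n,j}
\]
is within $\tau_n$ of $Kf_{n,j}$. So the estimator has expected error at most $\alpha+(n+1)\tau_n$ when the target is $g_j$.

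Given $n$ samples from an unknown member $KP_{n,j}$ of $\G_n$, replace each one, with probability $0.9$, by a draw from $\nu_n$. This produces a sample from $g_j$. Run the estimator, and let $g_{\hat\jmath}$ be nearest to its output among $g_1,\dots,g_{M_n}$. This rounding at most doubles the error. Since $\tv(KP_{n,\hat\jmath},KP_{n,j})=10\tv(g_{\hat\jmath},g_j)$, we obtain
\[
\eps_0<R_n(\G_n)\le20\bigl(\alpha+(n+1)\tau_n\bigr)=20\alpha+\eps_0/2 .
\]
Hence $R_n(K\F)\ge\eps_0/40$ for every $n$. Theorem~\ref{thm:main} follows, and we turn to the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $\beta_n$ be the supremum of $R_n$ over finite subsets of $\G$. This sequence is nonincreasing. We assume $\beta_n\to0$ and show that $\G$ is totally bounded. Fix $\alpha>0$, and choose positive integers $n$, $n'$ and $t$, in this order, with
\[
\beta_n<\frac\alpha3,\qquad\beta_{n'}<\frac1{18n},\qquad\frac{(n')^2}t\le\frac1{18n}.
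\]
Let $g_1,\dots,g_M\in\G$ have pairwise distances greater than $2\alpha$. We will prove $M\le3(2t)^n$.

Let $\bar g$ be the average of the $g_i$. For $I=(i_1,\dots,i_t)$ uniform in $[M]^t$, let $g_I=\frac1t\sum_\ell g_{i_\ell}$. By convexity, $\bar g$ and all the $g_I$ form a finite subset of $\G$. Take an $n'$-sample estimator $\hat g$ with expected error at most $1/(18n)$ on this subset.

A draw from $g_I$ begins by picking a position $\ell\in[t]$. Conditioned on $n'$ draws picking distinct positions, their law, averaged over $I$, is $\bar g^{\otimes n'}$. The averaged law of the sample is therefore within $(n')^2/t$ of $\bar g^{\otimes n'}$. Running $\hat g$ on this sample gives
\[
\E\tv(g_I,\bar g)\le\E\tv(\hat g,g_I)+\E\tv(\hat g,\bar g)\le\frac1{18n}+\frac2{18n}=\frac1{6n}.
\]
Let $v_i=dg_i/d\bar g$ and $v_I=\frac1t\sum_\ell v_{i_\ell}$. Wherever $v_{i_\ell}>2t$ we have $v_I>2$, and there $v_I\le2(v_I-1)$. Thus
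\[
\frac1t\sum_\ell g_{i_\ell}\{v_{i_\ell}>2t\}\le g_I\{v_I>2\}\le2\tv(g_I,\bar g).
\]
Taking expectations yields
\begin{equation}\label{eq:flat}
\frac1M\sum_i g_i\{v_i>2t\}\le\frac1{3n}.
\end{equation}

Since $\beta_n<\alpha/3$, Markov's inequality and the separation give a test that identifies each $g_i$ from $n$ samples with probability at least $2/3$. Let $T_i$ be the probability that it answers $i$, as a function of the sample. If all $n$ points satisfy $v_i\le2t$, the likelihood ratio of $g_i^{\otimes n}$ to $\bar g^{\otimes n}$ is at most $(2t)^n$. By~\eqref{eq:flat} and a union bound,
\[
\frac23\le\frac1M\sum_i\int T_i\,dg_i^{\otimes n}
\le\frac13+\frac{(2t)^n}M\int\sum_iT_i\,d\bar g^{\otimes n}
=\frac13+\frac{(2t)^n}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
Choose a density $\pi$ for which the $L$ heaviest atoms of the posterior of $X$ given $Y$ have expected total mass below $\eta$. Put $\nu=K\pi$. Identify $\X$ with a Borel subset of $[0,1]$. For any probability measure, the mass of the $L$ heaviest dyadic cells tends to the mass of the $L$ heaviest atoms as the cells shrink. By bounded convergence, there is a finite partition whose $L$ heaviest cells under the posterior have expected total mass below $\eta$.

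Colour the cells independently and uniformly with $2r$ colours, and let $B_j$ be the union of the cells of colour $j$. Fix an output $y$. Let $H(y)$ be the posterior mass of the $L$ heaviest cells. Every other cell has posterior mass at most $1/L$, so the mass that these other cells give to a fixed colour has variance at most $1/(2rL)$. Hence, in expectation over the colouring,
\[
\E\sum_{j=1}^{2r}\Bigl|\Pr[X\in B_j\mid Y=y]-\frac1{2r}\Bigr|\le2H(y)+\sqrt{2r/L}.
\]
Write $\pi|_B$ for the unnormalized restriction of $\pi$ to $B$, and let
\[
d_j=\bigl\|2r\,K(\pi|_{B_j})-\nu\bigr\|_1=\int\bigl|2r\Pr[X\in B_j\mid Y=y]-1\bigr|\,\nu(dy).
\]
Integrating over $y$ shows that, for some colouring, the average of $d_1,\dots,d_{2r}$ is at most $\tau/2$. At least $r$ colours then have $d_j\le\tau<1$. For these colours $|2r\pi(B_j)-1|\le d_j$, so $\pi(B_j)>0$. The density $u_j=\pi(\cdot\mid B_j)$ satisfies
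\[
\|Ku_j-\nu\|_1\le|2r\pi(B_j)-1|+d_j\le2\tau.\qedhere
\]
\end{proof}

\section{The Cost of a Channel}

In a mixture, one attribute of the data is erased and the rest is observed. For a general channel $K$, let $\KK$ be the channel on $\X\times\mathbb N$ that applies $K$ to the first attribute and copies the second. The reference measure is $\mu$ times counting measure, and we freely encode countable sets in $\mathbb N$. Conditioning on the second attribute shows that $\gamma_L(\KK)=\gamma_L(K)$. Theorem~\ref{thm:upper} therefore gives the same bounds for $\KK$ as for $K$. We now prove the matching lower bounds for $\KK$.

\subsection{Sample Complexity}

\begin{theorem}\label{thm:samples}
There are absolute constants $c_0,c_1>0$ with the following property. Let $K$ be a guessable channel, let $m\ge1$ be an integer, and let $\eps\le1/10$ satisfy $\kappa_K(\eps)\ge c_0\eps^{-2}\log(1/\eps)$. There is a finite class of densities $\F$ whose members can be identified exactly, with probability at least $1-\delta$, from $m+\lceil\log_2(1/\delta)\rceil$ samples, while every PAC-learner for $\KK\F$ has
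\[
m_{\KK\F}(\eps,1/3)\ge c_1\,m\,\kappa_K(\eps).
\]
\end{theorem}

\begin{proof}
Let $n=\kappa_K(\eps)-1$. By taking $c_0$ large, we may assume that $\eps^2n$ exceeds any fixed constant and that $\log n\le\eps^2n/20$. Put
\[
L=\bigl\lfloor e^{\eps^2n}/(2n)\bigr\rfloor,\qquad b=\lfloor\eps^2n/2\rfloor,\qquad r=2^b,\qquad D=mb.
\]
Minimality in~\eqref{eq:kappa} gives $\gamma_L(K)<1/n$. Also $2rn^2\le2e^{0.45\eps^2n}\le L$. Lemma~\ref{lem:keys} provides keys $u_z$, indexed by $z\in\mathbb F_2^b$, whose outputs $\nu_z=Ku_z$ are within $6/n$ of a common distribution.

By the Gilbert--Varshamov bound, there is a set $\Sigma\subseteq\mathbb F_2^D$ of size at least $e^{D/8}$ with pairwise Hamming distances at least $D/4$. For $\sigma\in\Sigma$, define $f_\sigma$ by the following experiment. Draw a uniform matrix $H\in\mathbb F_2^{b\times D}$ and a point $X\sim u_{H\sigma}$. Independently, draw a uniform $i\in[D]$ and a bit $\xi$ that equals $\sigma_i$ with probability $1/2+5\eps$. Output $(X,(H,i,\xi))$. Let $\F=\{f_\sigma:\sigma\in\Sigma\}$.

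The keys lie on disjoint sets, so a sample from $f_\sigma$ reveals $H$ and $H\sigma$. A fixed $\sigma'\ne\sigma$ is consistent with these with probability $2^{-b}$. Thus $N$ samples fail to determine $\sigma$ with probability at most $2^{b(m-N)}$, which proves the first claim.

For the second, let $\bar\nu$ be the average of the $\nu_z$. Then $\nu_z\le r\bar\nu$ and $\tv(\nu_z,\bar\nu)\le12/n$. For $0\le v\le r$, convexity gives $v\log v\le\frac{r\log r}{r-1}(v-1)_+$. Consequently
\[
\kl(\nu_z\,\|\,\bar\nu)\le2\log r\cdot\frac{12}n\le9\eps^2 .
\]
Let $g_0$ be the product of $\bar\nu$ and the uniform distribution on triples $(H,i,\xi)$. The bit $\xi$ has divergence at most $100\eps^2$ from a fair bit, so the chain rule gives $\kl(\KK f_\sigma\,\|\,g_0)\le109\eps^2$.

The marginal of $(i,\xi)$ shows that distinct members of $\KK\F$ are at distance at least $10\eps/4>2\eps$. A learner with parameters $(\eps,1/3)$ therefore identifies $\sigma$ with probability at least $2/3$. If it uses $N$ samples, Fano's inequality gives
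\[
\frac23\le\frac{109N\eps^2+\log2}{D/8}.
\]
Hence $N=\Omega(D/\eps^2)=\Omega(mn)$.
\end{proof}

\subsection{The Agnostic Factor}

Choosing $L$ with $\gamma_L\ge\gamma_\infty/2$ in Theorem~\ref{thm:upper} gives the factor $12(C+2)/\gamma_\infty(K)$. No learner, proper or not, improves on this by more than a constant in the worst case.

\begin{theorem}\label{thm:factor}
Let $K$ be guessable and let $C\ge6$. There is a countable class of densities $\F$ with a proper $C$-agnostic learner such that every $C'$-agnostic learner for $\KK\F$ has
\[
C'\ge\frac{C}{480\,\gamma_\infty(K)}.
\]
\end{theorem}

\begin{proof}
Write $p=\gamma_\infty(K)$ and $a=3/C\le1/2$, and fix a density $f_0$ on $\X$. We use integers, binary strings and triples as distinct values of the second attribute. For $n\ge1$ and $\sigma\in\{0,1\}^n$, let $P_\sigma$ be the product of $f_0$ and the uniform distribution on $\{(n,i,\sigma_i):i\in[n]\}$.

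We choose keys $w_\sigma$ on pairwise disjoint sets $A_\sigma$ that avoid the triples, and distributions $\nu_n$, such that $\tv(\KK w_\sigma,\nu_n)\le10p$ for all $\sigma\in\{0,1\}^n$. If $p<1/10$, apply Lemma~\ref{lem:keys} with $r=2^n$, $\eta=2p$ and $L$ large, and give these keys the second attribute $n$. If $p\ge1/10$, the distance requirement is vacuous, and we take $f_0$ with second attribute $\sigma$. Let $\F$ consist of all densities
\[
f_\sigma=a\,w_\sigma+(1-a)P_\sigma .
\]

The learner for $\F$ returns an $f_\sigma$ whose set $A_\sigma$ contains the most sample points. If $\opt(\F,g)\ge1/C$, any output is acceptable. Otherwise $\tv(f_\sigma,g)<a/3$ for some $\sigma$. Then $g(A_\sigma)>2a/3$, while all other key sets together have mass below $a/3$. So this $\sigma$ is unique and optimal, and $O(C^2\log(2/\delta))$ samples find it with probability at least $1-\delta$.

Now consider the targets $g_\sigma=a\nu_n+(1-a)\KK P_\sigma$ for $\sigma\in\{0,1\}^n$. With $d_H$ denoting Hamming distance, they satisfy
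\[
\opt(\KK\F,g_\sigma)\le\frac{30p}C,\qquad\tv(g_\sigma,g_{\sigma'})=(1-a)\frac{d_H(\sigma,\sigma')}n .
\]
A sample of size at most $n/2$ can be generated by reading at most $n/2$ bits of $\sigma$. For uniform $\sigma$, every estimate of $\sigma$ from such a sample has expected Hamming error at least $n/4$. Rounding to the nearest $g_{\sigma'}$ at most doubles the error of a learner, so its expected error is at least $(1-a)/8\ge1/16$.

A $C'$-agnostic learner has expected error at most $30pC'/C+\eps+\delta$ on these targets, with a sample size independent of $n$. Taking $n$ large and then letting $\eps,\delta\to0$ gives $30pC'/C\ge1/16$.
\end{proof}

\section{Deterministic Maps and Additive Noise}

We say that a channel \emph{preserves learnability} if it satisfies the conditions of Theorem~\ref{thm:main}. The first application is a converse to the mixture theorem.

\begin{corollary}\label{cor:maps}
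A Borel map $\varphi:\X\to\Y$ preserves learnability if and only if, outside a $\mu$-null set, it takes finitely many values or is at most $k$-to-one for some finite $k$.
\end{corollary}

\begin{proof}
If $\varphi$ takes finitely many values outside a null set, it is compact. Otherwise $\Y$ contains infinitely many disjoint sets whose preimages have positive measure. These yield mutually singular outputs, so $\varphi$ is not compact.

If $\varphi$ is at most $k$-to-one outside a null set, then $\gamma_k=1$. Conversely, suppose $\gamma_1>0$. Lemma~\ref{lem:decoder} gives a single random guess that recovers almost every $x$ from $\varphi(x)$ with probability at least $\gamma_1/2$. Each fibre contains at most $2/\gamma_1$ such points.
\end{proof}

A map that is at most $k$-to-one erases a label in $[k]$, namely the position of the input in its fibre. For Lebesgue densities, every polynomial map $\mathbb R\to\mathbb R$ thus preserves learnability. The maps $\sin x$, $\lfloor x\rfloor$ and $\max(x,0)$ do not, and neither does the projection $\mathbb R^2\to\mathbb R$.

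\begin{corollary}\label{cor:noise}
On $\mathbb R^d$ with Lebesgue measure, let $K$ add an independent copy of a random vector $Z$. Then $\gamma_L(K)$ equals the total mass $a_L$ of the $L$ heaviest atoms of $Z$. The channel preserves learnability if and only if $Z$ has an atom.
\end{corollary}

\begin{proof}
Subtracting the $L$ heaviest atoms from the output gives $\gamma_L\ge a_L$. For the reverse inequality, let $X$ be uniform on $[-T,T]^d$. For every $\Lambda$ and every $t>0$, the substitution $y=x+Z$ gives
\begin{align*}
\Pr[X\in\Lambda(X+Z)]
&\le\Pr[\|Z\|_\infty>t]+\frac1{(2T)^d}\int_{[-T-t,T+t]^d}\Pr[y-Z\in\Lambda(y)]\,dy\\
&\le\Pr[\|Z\|_\infty>t]+(1+t/T)^d\,a_L .
\end{align*}
Let $T\to\infty$ and then $t\to\infty$. Finally, $K$ is not compact, because distant translates of an output are almost mutually singular.
\end{proof}

In particular, some class of densities on $\mathbb R$ is agnostically learnable from a constant number of samples and becomes unlearnable after convolution with a standard Gaussian. In contrast, let $Z$ be discrete with finite entropy $h$. By Markov's inequality, its atoms of mass at least $e^{-2h}$ carry at least half the probability. Theorem~\ref{thm:upper} then bounds the overhead by $O((1+h)/\eps^2)$, for every class and in every dimension.

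On the circle, both alternatives of Theorem~\ref{thm:main} occur.

\begin{corollary}\label{cor:circle}
On $\mathbb R/\mathbb Z$ with Lebesgue measure, adding independent noise $Z$ preserves learnability if and only if $Z$ has an atom or is absolutely continuous.
\end{corollary}

\begin{proof}
The preceding calculation, with the uniform prior, again gives $\gamma_L=a_L$. If $Z$ has a density, its translates form a compact subset of $L^1$. Their closed convex hull is compact and contains all outputs, so $K$ is compact.

Conversely, let $f_j$ be uniform on $[0,1/j]$. The outputs $Kf_j$ are absolutely continuous and converge weakly to the law of $Z$. If $K$ is compact, a subsequence converges in total variation, and so $Z$ is absolutely continuous.
\end{proof}

\section{Conclusions}

A noncompact channel preserves learnability exactly when its input can be guessed from its output. The same guessing probabilities determine its cost in samples and in the agnostic factor. Erasing the label of a mixture is the basic example, and among noncompact deterministic maps it is the only one.

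Our quantitative lower bounds use an attribute that the channel leaves intact, and Theorem~\ref{thm:samples} does not cover the range $\kappa_K(\eps)=O(\eps^{-2}\log(1/\eps))$. Its hard classes have sample complexity independent of the accuracy, so it does not address classes with a prescribed learning curve. A further question is to classify operations on several independent inputs, each drawn from its own learnable class. Fixing the densities of all inputs but one, Theorem~\ref{thm:main} gives a necessary condition, which already excludes convolution.

\appendix
\section{Proof of Lemma~\ref{lem:decoder}}

Assume $\mu(\X)=1$. Let $\mathcal H$ be the convex hull of the functions $(x,y)\mapsto\mathbf 1\{x\in\Lambda(y)\}$, over Borel maps $\Lambda:\Y\to\X^L$. Every $h\in\mathcal H$ satisfies
\begin{equation}\label{eq:fractional}
0\le h\le1,\qquad\sum_xh(x,y)\le L\quad\text{for all }y.
\end{equation}
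Put $Th(x)=\int h(x,y)\,K_x(dy)$. The map $T$ is a contraction from $L^2(\mu\otimes K)$ to $L^2(\mu)$.

We claim that the constant function $p$ lies in the $L^2(\mu)$-closure of the convex set $\{Th-u:h\in\mathcal H,\ u\in L^2(\mu),\ u\ge0\}$. Otherwise the separation theorem gives $\phi\in L^2(\mu)$ with
\[
\sup_{h,u}\int\phi\,(Th-u)\,d\mu<p\int\phi\,d\mu .
\]
This forces $\phi\ge0$ and $\phi\ne0$. Under the prior proportional to $\phi\,d\mu$, the best list of $L$ guesses then succeeds with probability below $p$. This contradicts $\gamma_L(K)\ge p$.

So there are $h_j\in\mathcal H$ with $\|(p-Th_j)_+\|_2\to0$. By convexity, this property persists when the $h_j$ are replaced by convex combinations of their tails. The sequence is bounded in $L^2(\mu\otimes K)$. By weak compactness and Mazur's lemma, and after passing to a subsequence, we may therefore assume that it converges in that space and almost everywhere.

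Define $h=\liminf_jh_j$ at every point. Then $Th\ge p$ almost everywhere, and Fatou's lemma shows that $h$ satisfies~\eqref{eq:fractional}. Moreover, $h$ vanishes outside the graphs of the countably many Borel maps $\Y\to\X$ that occur in the $h_j$. Giving each point $x$ the mass $h(x,y)/L$, and placing any remaining mass at a fixed point, thus defines a Markov kernel from $\Y$ to $\X$.

Let $\Lambda(y)$ consist of $L$ independent draws from this kernel. It contains $x$ with probability at least $1-e^{-h(x,y)}\ge h(x,y)/2$. Integrating against $K_x$ gives $c(x)\ge Th(x)/2\ge p/2$ for almost every $x$.\qed

\begin{thebibliography}{99}

\bibitem{compression} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian and Y.~Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{Journal of the ACM}, 2020. arXiv:1710.05209.

\bibitem{ABM} H.~Ashtiani, S.~Ben-David and A.~Mehrabian. Sample-efficient learning of mixtures. \emph{AAAI}, 2018. arXiv:1706.01596.

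\bibitem{BBKL} S.~Ben-David, A.~Bie, G.~Kamath and T.~Lechner. Distribution learnability and robustness. \emph{NeurIPS}, 2023. arXiv:2406.17814.

\bibitem{BBCM} C.~Bennett, G.~Brassard, C.~Cr\'epeau and U.~Maurer. Generalized privacy amplification. \emph{IEEE Transactions on Information Theory}, 1995.

\bibitem{BN} A.~Boushehrian and A.~Najafi. Robust learnability of sample-compressible distributions under noisy or adversarial perturbations. arXiv:2506.06613, 2025.

\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{ILL} R.~Impagliazzo, L.~Levin and M.~Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.

\bibitem{Kallenberg} O.~Kallenberg. \emph{Random Measures, Theory and Applications}. Springer, 2017.

\bibitem{LB} T.~Lechner and S.~Ben-David. Impossibility of characterizing distribution learning: a simple solution to a long-standing problem. arXiv:2304.08712, 2023.

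\bibitem{RW} R.~Renner and S.~Wolf. Simple and tight bounds for information reconciliation and privacy amplification. \emph{ASIACRYPT}, 2005.

\bibitem{Wyner} A.~Wyner. The wire-tap channel. \emph{Bell System Technical Journal}, 1975.

\bibitem{Yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 1985.

\end{thebibliography}
\end{document}
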